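\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{definition}[1][Definition.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\def\C{\mathcal{C}}
\def\P{\mathcal{P}}
\def\F{\mathbb{F}}
\def\RR{\mathbb{R}}
\def\od{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Neural codes with Leray number at most five\\ can require linear embedding dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The canonical form of a neural ideal lists the minimal groups of neurons that never fire together. For a convex code, these Type 1 relations bound the dimension of the stimulus space from below, through Helly's theorem or, more strongly, through the Leray number of the simplicial complex they define. How much do these bounds miss? We show that for all large $n$ there is a convex code on $n$ neurons, with Helly bound at most $4$ and Leray number at most $5$, whose Type 1 relations alone force dimension at least $n/70$. This is optimal up to the constant, because Type 1 relations never force more than $n-1$. For fixed $L\geq 2$ and large $n$, the largest dimension they can force under Leray number at most $L$ lies between $(1-6/\sqrt L)n$ and $(1-1/(100L))n$. If the minimal Type 1 relations also have degree at most two, it is only $O_L(n^{1-1/(2L+1)})$. Our examples are obtained by counting. They are $L$-collapsible, so for fixed $L\geq 5$ they show that the gap between collapsibility and representability by convex sets can be linear in the number of vertices.
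\end{abstract}

\tableofcontents

\section{Introduction}

A neural code records which groups of neurons fire together. When the neurons have convex receptive fields, this record constrains the space of stimuli that produced it, and in particular its dimension. Curto, Itskov, Veliz-Cuba and Youngs \cite{CIVY} organized such constraints by attaching to each code $\C$ an ideal $J_\C$, whose canonical form lists the minimal relations among the receptive fields. The simplest are the Type 1 relations $x_\sigma$, which say that the neurons in $\sigma$ never all fire together. By Helly's theorem, a minimal Type 1 relation forces dimension at least $|\sigma|-1$. The authors of \cite{CIVY} call this bound crude, and leave open how to infer the minimal embedding dimension from the canonical form.

The bound loses information in two ways. First, it ignores the other types of relations, and Jeffs \cite{Jeffs} has shown that these can force a dimension exponential in the number of neurons. Second, it uses only the degrees of the Type 1 relations, and not the way they fit together. The Nerve theorem recovers some of this information in the form of the {\it Leray number}, which was studied for neural codes by Curto and Vera \cite{CurtoVera}. We ask how much remains.
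\medskip

\noindent{\bf Question:} {\it If a code on $n$ neurons has bounded Leray number, and hence a bounded Helly bound, how large a dimension can its Type 1 relations force?}
\medskip

\noindent The answer is at most $n-1$, by a theorem of Wegner (see \cite[Theorem 12]{Lew}). Alon, Kalai, Matou\v{s}ek and Meshulam \cite[Problem 17]{AKMM} asked whether it is bounded by a constant, under the stronger hypothesis of $L$-collapsibility. Matou\v{s}ek and Tancer \cite{MT} found $L$-collapsible complexes that need dimension $2L-1$. Tancer \cite{Tancer} then gave a negative answer: finite projective planes yield $2$-collapsible complexes that need unbounded dimension. His theorem states no rate of growth, and his examples can be realized in dimension $O(\sqrt n)$. We know of no published lower bound that is polynomial in $n$ for fixed $L$.

In this article we show that the answer is linear in $n$ as soon as the Leray number is allowed to be $5$. Moreover, for a sufficiently large constant Leray number, the forced dimension can be any prescribed fraction of $n$ less than $1$. Thus the Helly and Leray bounds can report a constant when the Type 1 relations demand nearly one dimension per neuron. The lower bounds apply to every code with the given Type 1 relations, and to convex sets that are open, closed or neither. We also prove two upper bounds. For fixed Leray number a constant fraction of the $n$ dimensions can always be saved, and if in addition the minimal Type 1 relations are at most quadratic, the dimension is sublinear.

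Our lower bounds count sign patterns of polynomials, a method introduced for geometric realization problems by Alon, Frankl and R\"odl \cite{AFR}. Alon, Moran and Yehudayoff \cite{AMY} applied it to random subsets of lines in a projective plane, and our examples with Leray number $2$ are adaptations of theirs. Attaching many different complexes to one simplex, as links of additional vertices, is a device used by Bukh and Jeffs \cite{BukhJeffs} to count collapsible complexes. The new ingredient is a small population of {\it address neurons}. A bounded number of them can impose only a bounded number of constraints, or else they single out one facet, and this keeps the Leray number small. Yet the address neurons of a whole facet impose linearly many constraints, each shared with many other facets, and this makes the dimension large.

Section~\ref{sec:background} recalls the dimension bounds that arise from Type 1 relations. Section~\ref{sec:lower} contains the construction and the lower bounds, Theorems~\ref{thm:linear} and~\ref{thm:full}. Section~\ref{sec:upper} contains the upper bounds and describes the gaps that remain. The longer proofs are collected in the Appendix.

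\section{Background \& Motivation}\label{sec:background}

\subsection{Preliminaries}

A {\it neural code} is a set $\C\subseteq\{0,1\}^n$, and we identify each codeword with its support in $[n]$. The subsets of codewords form a simplicial complex $\Delta(\C)$. Its maximal faces are called {\it facets}. The {\it Type 1 relations} in the canonical form $CF(J_\C)$ are the monomials $x_\sigma=\prod_{i\in\sigma}x_i$ for which $\sigma$ is a minimal non-face of $\Delta(\C)$ \cite[Sections 4.3--4.4]{CIVY}. Knowing them is the same as knowing $\Delta(\C)$. If $\C$ is itself a simplicial complex, they make up the whole canonical form.

Open convex sets $U_1,\ldots,U_n\subseteq X\subseteq\RR^d$ {\it realize} $\C$ if the codewords are exactly the sets $\{i\mid p\in U_i\}$ for $p\in X$. The least such $d$ is the {\it minimal embedding dimension} $d(\C)$. In any realization, $\Delta(\C)$ is the {\it nerve} of the $U_i$, that is, the complex of all $\sigma$ with $U_\sigma\od\bigcap_{i\in\sigma}U_i\neq\emptyset$. Empty receptive fields are allowed.

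\begin{definition}
The {\it representability} $\rep(\Delta)$ of a simplicial complex $\Delta$ is the least $d\geq1$ such that $\Delta$ is the nerve of open convex sets in $\RR^d$.
\end{definition}

\noindent Equivalently, $\rep(\Delta)=\min\{d(\C)\mid\Delta(\C)=\Delta\}$. It is therefore the best possible lower bound on $d(\C)$ that uses only Type 1 relations, and it is what we mean by the dimension these relations {\it force}. Openness plays no role here. Given arbitrary convex sets, one can choose a point for each facet of the nerve, replace each set by the convex hull of the chosen points in it, and thicken slightly. When $\Delta$ is viewed as a code, it is convex and $\rep(\Delta)\leq d(\Delta)\leq\rep(\Delta)+1$, by the monotonicity theorem of \cite{CGIK}.

\subsection{Dimension bounds arising from Type 1 relations}

The {\it Helly bound} $h(\Delta)$ of \cite[Section 4.3]{CIVY} is the maximum of $|\sigma|-1$ over all minimal non-faces $\sigma$. The {\it Leray number} $\lambda(\Delta)$ is the least $L\geq0$ such that every induced subcomplex of $\Delta$ has vanishing reduced homology over $\F_2$ in all degrees $i\geq L$. A minimal non-face $\sigma$ induces a sphere of dimension $|\sigma|-2$. Together with the Nerve theorem, this gives, for $\Delta=\Delta(\C)$,
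$$h(\Delta)\leq\lambda(\Delta)\leq\rep(\Delta)\leq d(\C).$$
Our concern is the middle inequality.

Suppose a face $\sigma$ with $|\sigma|\leq L$ lies in a unique facet. Deleting all faces that contain $\sigma$ is called an {\it $L$-collapse} at $\sigma$. A complex is {\it $L$-collapsible} if a sequence of $L$-collapses deletes all of its faces, including the empty one.
\medskip

\noindent{\bf Wegner's theorem} \cite{Wegner}{\bf .} {\it The nerve of a finite family of convex sets in $\RR^d$ is $d$-collapsible. An $L$-collapsible complex has Leray number at most $L$.}

\subsection{Counting sign patterns}

We use the following form of Warren's theorem \cite{Warren,PollackRoy}; see also \cite[Section 5]{Alon}.
\medskip

\noindent{\bf Sign pattern bound.} {\it If $s\geq\ell$, then $s$ real polynomials of degree at most $D$ in $\ell$ variables take at most $(8eDs/\ell)^\ell$ sign patterns in $\{-,0,+\}^s$.}
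\medskip

\noindent Its standard consequence for points and hyperplanes is as follows.

\begin{lemma}\label{lemma:count}
Let $E\subseteq[N]\times[M]$. Suppose that every vector in $\{-,+\}^E$ has the form $(\operatorname{sign}g_j(p_i))_{(i,j)\in E}$ for some points $p_1,\ldots,p_N\in\RR^d$ and affine functions $g_1,\ldots,g_M$ on $\RR^d$. Then
$$d+1>\frac{|E|}{9(N+M)}.$$
\end{lemma}

\begin{proof}
The $g_j(p_i)$ are $|E|$ quadratic polynomials in $\ell\leq(N+M)(d+1)$ variables. Put $u=|E|/\ell$. If $u\geq 9$, the sign pattern bound gives $2^u\leq16eu$, which is false in that range. Hence $|E|<9\ell$.
\end{proof}

\section{How Type 1 relations force high dimension}\label{sec:lower}

Our first theorem gives linear growth with Leray number at most $5$, and polynomial growth with Leray number at most $2$, $3$ or $4$.

\begin{theorem}\label{thm:linear}
For all sufficiently large $n$ there is a $5$-collapsible complex $\Delta$ on $n$ neurons with
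$$h(\Delta)\leq4,\qquad\lambda(\Delta)\leq5,\qquad\rep(\Delta)\geq n/70.$$
For $L\in\{2,3,4\}$ there are $L$-collapsible complexes on $n$ neurons with $\rep(\Delta)=\Omega(n^{1-1/L})$.
\end{theorem}

\noindent The second shows that the constant $1/70$ can be replaced by one that tends to $1$ with $L$.

\begin{theorem}\label{thm:full}
Fix $L\geq2$. For all sufficiently large $n$ there is an $L$-collapsible complex $\Delta$ on $n$ neurons with $\rep(\Delta)\geq(1-6/\sqrt L)\,n$.
\end{theorem}

\noindent Both come from a single construction. Adding an isolated vertex does not lower $\rep$, preserves $L$-collapsibility, and creates only minimal non-faces of size two. It is therefore enough to find examples on at most $n$ neurons.

\subsection{Codes with addresses}

Fix integers $1\leq t<T$, $r\geq1$ and $b>c\geq1$, and a prime $q$, with $T\leq tr\leq q$. Choose disjoint sets $R_1,\ldots,R_t\subseteq\F_q$ of size $r$, and let $R$ be their union. There are two kinds of neurons.
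\begin{itemize}
\item The {\it address neurons} form the set $A=R\times\F_q$. We say that $(j,z)$ lies in {\it column} $j$.
\item For each $y\in R_1\times\cdots\times R_t$ there is a {\it block} $B_y$ of $b$ {\it data neurons}. The blocks are disjoint, their number is $m\od r^t$, and their union is denoted $B$.
\end{itemize}
The total number of neurons is $trq+bm$.

An {\it address} of $y=(y_1,\ldots,y_t)$ is a set $\tau=\{(y_1,z_1),\ldots,(y_t,z_t)\}\subseteq A$. Each $y$ has $q^t$ addresses. A set $\alpha\subseteq A$ {\it opens} $B_y$ if it contains an address of $y$.

Let $\P$ be the set of polynomials over $\F_q$ of degree less than $T$, and let $N\od|\P|=q^T$. For $f\in\P$, put $G_f=\{(j,f(j))\mid j\in R\}$. Any $T$ address neurons in distinct columns lie in exactly one $G_f$. Each $G_f$ contains exactly one address of each $y$, which we call $\tau(f,y)$.

A {\it pattern} is a set $\pi\subseteq B$ with exactly $c$ neurons in each block. We think of these neurons as silent. Let $\Pi$ be the set of patterns, so that $|\Pi|=\binom bc^m$. A {\it table} is an arbitrary map $\omega:\P\to\Pi$. Given a table, set
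$$F_f\od G_f\cup(B\setminus\omega(f)).$$

\begin{definition}
The complex $\Delta_\omega$ has the following faces:
\begin{enumerate}
\item[(i)] all subsets of the sets $F_f$, for $f\in\P$;
\item[(ii)] all sets $\alpha\cup\beta$, where $\alpha\subseteq A$ consists of fewer than $T$ neurons in distinct columns, and $\beta\subseteq B$ has at most $b-c$ neurons in each block opened by $\alpha$.
\end{enumerate}
\end{definition}

\noindent Both families are closed under taking subsets. A face of type (i) with fewer than $T$ address neurons is also of type (ii). The non-faces that matter are the same for all tables:
\begin{equation}\label{eq:nonface}
\tau\cup\sigma\notin\Delta_\omega\quad\text{if $\tau$ is an address of $y$, $\;\sigma\subseteq B_y$, and $|\sigma|=b-c+1$.}
\end{equation}

\begin{lemma}\label{lemma:collapse}
For every table $\omega$, the minimal non-faces of $\Delta_\omega$ have at most $\max\{T+1,\,t+b-c+1\}$ elements. Moreover, $\Delta_\omega$ is $K$-collapsible, where
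$$K=\max\big\{T,\;T-1+(b-c)\,o\big\}$$
and $o$ is the largest product of $t$ nonnegative integers with sum at most $T-1$.
\end{lemma}

\noindent The proof is given in Section~\ref{sec:proof-collapse}. The point is that $K$ does not depend on $r$ or $q$.

\subsection{An example}

Take $t=1$, $T=2$, $r=q=2$, $b=2$ and $c=1$. Label the columns $\{1,2\}$ and $\{3,4\}$, and the corresponding blocks $\{5,6\}$ and $\{7,8\}$. The sets $G_f$ are $13$, $14$, $23$ and $24$. One table gives the facets $F_f=1357$, $1467$, $2368$ and $2458$. The canonical form of the code $\Delta_\omega$ then consists of
\begin{gather*}
x_1x_2,\quad x_3x_4,\qquad x_1x_5x_6,\quad x_2x_5x_6,\quad x_3x_7x_8,\quad x_4x_7x_8,\\
x_1x_3x_6,\quad x_1x_3x_8,\quad x_1x_4x_5,\quad x_1x_4x_8,\quad x_2x_3x_5,\quad x_2x_3x_7,\quad x_2x_4x_6,\quad x_2x_4x_7.
\end{gather*}
The first line does not depend on the table. The relation $x_1x_5x_6$ says that $U_1\cap U_5$ and $U_1\cap U_6$ are disjoint, so a hyperplane separates them. Stimuli that elicit $1357$ and $1467$ lie on opposite sides of it. In this way every entry of the table is recorded by the position of a point relative to a hyperplane. For large parameters there are many more entries than points and hyperplanes, and the dimension must make up the difference.

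\subsection{From relations to hyperplanes}

\begin{lemma}\label{lemma:separate}
If $K_1,\ldots,K_s\subseteq\RR^d$ are compact convex sets with no common point, then there are affine functions $g_1,\ldots,g_s$ with $\sum_ig_i=0$ and $g_i>0$ on $K_i$.
\end{lemma}

\begin{proof}
If some $K_j$ is empty, take $g_j=1-s$ and $g_i=1$ for $i\neq j$. Otherwise, strictly separate $K_1\times\cdots\times K_s$ from the diagonal of $(\RR^d)^s$. This gives linear functions $\ell_i$ with $\sum_i\ell_i=0$ and $\delta\od\sum_i\min_{K_i}\ell_i>0$. Take $g_i=\ell_i-\min_{K_i}\ell_i+\delta/s$.
\end{proof}

\begin{lemma}\label{lemma:functions}
Suppose $\rep(\Delta_\omega)\leq d$. Then there are points $p_f\in\RR^d$ for $f\in\P$, and affine functions $g_{\tau,\sigma,v}$ on $\RR^d$ for $\tau,\sigma$ as in \eqref{eq:nonface} and $v\in\sigma$, such that
\begin{enumerate}
\item[(a)] $\sum_{v\in\sigma}g_{\tau,\sigma,v}=0$ for all $\tau,\sigma$;
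\item[(b)] $g_{\tau,\sigma,v}(p_f)>0$ whenever $\tau\cup\{v\}\subseteq F_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take convex sets $U_i\subseteq\RR^d$ with nerve $\Delta_\omega$, and choose $p_f\in U_{F_f}$. The polytope $\conv\{p_f\mid\tau\cup\{v\}\subseteq F_f\}$ lies in $U_\tau\cap U_v$. By \eqref{eq:nonface}, these polytopes have no common point as $v$ ranges over $\sigma$. Apply Lemma~\ref{lemma:separate}.
\end{proof}

\begin{proposition}\label{prop:pairs}
If $b=2$ and $c=1$, then some table $\omega$ satisfies
$$\rep(\Delta_\omega)+1>\frac{1}{9\,(r^{-t}+q^{t-T})}.$$
\end{proposition}

\begin{proof}
Let $d=\max_\omega\rep(\Delta_\omega)$, and write $B_y=\{u_y,v_y\}$. Given a table, apply Lemma~\ref{lemma:functions}, and put $g_\tau=g_{\tau,B_y,u_y}=-g_{\tau,B_y,v_y}$ for each address $\tau$ of $y$. Then $g_{\tau(f,y)}(p_f)$ is positive if $u_y\in F_f$, and negative if $v_y\in F_f$. As the table varies, these $Nm$ signs take all possible values. There are $N$ points and $mq^t$ functions, so Lemma~\ref{lemma:count} gives $d+1>Nm/(9(N+mq^t))$.
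\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Throughout, $b=2$ and $c=1$. For the first statement, take $t=2$ and $T=4$. Let $q$ be the largest prime with $3q^2/2\leq n$, and let $r=(q-1)/2$. The number of neurons is $2rq+2r^2\leq n$. In Lemma~\ref{lemma:collapse} we have $o=2$, so $K=5$, and minimal non-faces have at most five elements. The prime number theorem gives $q^2\sim2n/3$. The bound of Proposition~\ref{prop:pairs} is therefore asymptotic to $q^2/45\sim n/67.5$.

For the second statement, take $t=L-1$, $T=L$, $r\geq2$, and a prime $q$ between $Lr^t$ and $2Lr^t$. Now $o=1$ and $K=L$. There are $O(r^L)$ neurons, and Proposition~\ref{prop:pairs} gives $\rep(\Delta_\omega)+1>r^{L-1}/18$. Choose $r$ as large as $n$ permits.
\end{proof}

\subsection{Almost full dimension}

To approach dimension $n$ we use larger blocks. Lemma~\ref{lemma:count} is then too wasteful, and we need an accurate estimate of the number of patterns that a single arrangement can accommodate. Put
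$$\mu\od\frac{c(b-c)}{c+1}.$$

\begin{lemma}\label{lemma:patterns}
Let $P_v\subseteq\RR^d$, for $v\in B$, be convex sets such that no $b-c+1$ sets from the same block have a common point. Call a pattern $\pi$ {\em feasible} if $\bigcap_{v\in B\setminus\pi}P_v\neq\emptyset$. If $\eta>0$ and $d\leq(\mu-\eta)m$, then at most $e^{-2\eta^2m/b^2}|\Pi|$ patterns are feasible.
\end{lemma}

\noindent The proof is given in Section~\ref{sec:proof-patterns}. It is a linear independence argument in the spirit of the proofs of the upper bound theorem for convex sets by Kalai \cite{Kalai} and by Alon and Kalai \cite{AlonKalai}.

Each $f\in\P$ gives an arrangement of this kind. Since all of these arrangements are built from the same small supply of hyperplanes, they cannot be adapted to an arbitrary table.

\begin{proposition}\label{prop:blocks}
Fix $b>c\geq1$ and $0<\eta<\mu$. Let $t=3$ and $T=7$, and let $q$ be a prime with $r^{7/4}\leq q\leq2r^{7/4}$. For all sufficiently large $r$, some table satisfies $\rep(\Delta_\omega)>(\mu-\eta)r^3$.
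\end{proposition}

\noindent The proof is given in Section~\ref{sec:proof-blocks}.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The statement is trivial for $L\leq36$. Otherwise, let $k=\lfloor\sqrt{L/8}\rfloor\geq2$, $b=k^2-1$ and $c=k-1$. Then $\mu=(k-1)^2$, and
$$\frac{\mu}{b}=1-\frac{2}{k+1}>1-\frac{2\sqrt8}{\sqrt L}>1-\frac{6}{\sqrt L}.$$
Fix $\eta>0$ so small that $(\mu-\eta)/b>1-6/\sqrt L$. Let $r$ be the largest integer with $br^3+6r^{11/4}\leq n$, so that $br^3\sim n$. The complex of Proposition~\ref{prop:blocks} has at most $n$ neurons, and for large $n$ its representability exceeds $(1-6/\sqrt L)n$. In Lemma~\ref{lemma:collapse} we have $o=8$, so $K=6+8(k^2-k)\leq L$.
\end{proof}

\section{Limits on the forced dimension}\label{sec:upper}

\subsection{Bounded Leray number}

The fraction of $n$ in Theorem~\ref{thm:full} cannot tend to $1$ while $L$ stays fixed.

\begin{theorem}\label{thm:upper}
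Fix $L\geq2$. For all sufficiently large $n$, every complex $\Delta$ on $n$ neurons with $\lambda(\Delta)\leq L$ satisfies $\rep(\Delta)\leq(1-1/(100L))\,n$.
\end{theorem}

\noindent The proof is given in Section~\ref{sec:proof-upper}. It intersects a realization in $\RR^n$ with a random subspace. This succeeds because the ideal of Type 1 relations has few minimal primes, that is, because $\Delta$ has few facets. We include the short derivation of this fact from standard commutative algebra.

\begin{lemma}\label{lemma:facets}
A complex on $n>L$ neurons with $\lambda(\Delta)\leq L$ has at most $\binom{n+L+1}{L+1}$ facets.
\end{lemma}

\begin{proof}
Assume that $\Delta$ is not the full simplex, and let $S=\overline{\F}_2[x_1,\ldots,x_n]$. The Alexander dual $I^\vee$ of the Stanley-Reisner ideal $I_\Delta$ has one minimal generator $x_{[n]\setminus F}$ for each facet $F$. By the theorems of Hochster and Terai \cite[Chapter 5]{MS},
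$$\operatorname{pd}(S/I^\vee)=\operatorname{reg}(I_\Delta)=\lambda(\Delta)+1\leq L+1.$$
By the Auslander-Buchsbaum formula, $S/I^\vee$ has a regular sequence of $n-L-1$ linear forms. Reducing modulo these forms preserves graded Betti numbers. We obtain an ideal in $L+1$ variables with the same number of minimal generators, all of degree at most $n$. Minimal generators are linearly independent, which gives the bound.
\end{proof}

\subsection{Quadratic relations}

The canonical forms in the first part of Theorem~\ref{thm:linear} have degree at most five. Degree two is not enough for linear growth, whatever the fixed bound on the Leray number.

\begin{theorem}\label{thm:quadratic}
Fix $L\geq2$. Every complex $\Delta$ on $n$ neurons with $h(\Delta)\leq1$ and $\lambda(\Delta)\leq L$ satisfies
$$\rep(\Delta)=O_L\big(n^{1-1/(2L+1)}\big).$$
There are $2$-collapsible complexes on $n$ neurons with $h(\Delta)\leq1$ and $\rep(\Delta)=\Omega(n^{1/3})$.
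\end{theorem}

\noindent The proof is given in Section~\ref{sec:proof-quadratic}. The hypothesis on $\lambda$ is needed: without it, the maximum for $h(\Delta)\leq1$ is $\lfloor n/2\rfloor$ \cite[Proposition 16]{Lew}.

\subsection{What remains}

For every fixed $L\geq5$, the largest representability under $\lambda(\Delta)\leq L$ is $\Theta(n)$. We do not know whether it is linear for $L=2$, $3$ or $4$, or whether relations of degree three or four suffice for linear growth with some bounded Leray number. For large $L$, Theorems~\ref{thm:full} and~\ref{thm:upper} place the fraction of dimensions that can always be saved between $1/(100L)$ and $6/\sqrt L$, and we have not determined its order. Finally, our proofs show that a suitable table exists but do not exhibit one.

\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lemma:collapse}}\label{sec:proof-collapse}

\subsubsection*{Minimal non-faces}

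Let $\gamma$ be a non-face, and let $\alpha=\gamma\cap A$. If two neurons of $\alpha$ share a column, they already form a non-face. Suppose they are in distinct columns. If $|\alpha|<T$, then $\gamma$ violates (ii) in some opened block, so it contains a non-face of the form \eqref{eq:nonface}, of size $t+b-c+1$. If $|\alpha|\geq T$, choose $\alpha_0\subseteq\alpha$ of size $T$, and let $f$ be the unique polynomial with $\alpha_0\subseteq G_f$. Some $v\in\gamma$ lies outside $F_f$, and $\alpha_0\cup\{v\}$ is a non-face of size $T+1$.

\subsubsection*{Collapsing}

\noindent{\it Step 1.} Order $A$ linearly, and go through the $T$-element subsets of the sets $G_f$ in lexicographic order. At the turn of $\alpha\subseteq G_f$, delete all remaining faces that contain $\alpha$. Every face containing $\alpha$ lies in $F_f$. Such a face has survived the earlier deletions exactly when $\alpha$ consists of its $T$ smallest address neurons. Among the survivors there is a unique maximal one, namely
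$$\alpha\cup\{a\in G_f\mid a>\max\alpha\}\cup(F_f\cap B).$$
So each deletion is a $T$-collapse. At the end, precisely the faces of type (ii) remain.
\medskip

\noindent{\it Step 2.} The {\it core} of a face $\alpha\cup\beta$ of type (ii) is $\alpha\cup\beta_0$, where $\beta_0$ is the part of $\beta$ in the blocks opened by $\alpha$. The set $\alpha$ opens $\prod_{i=1}^t|\alpha\cap(R_i\times\F_q)|\leq o$ blocks. Hence a core has at most $T-1+(b-c)o\leq K$ elements.

Go through the cores in order of decreasing $|\alpha|$, and for equal $|\alpha|$ in order of decreasing $|\beta_0|$. At the turn of $\alpha\cup\beta_0$, delete all remaining faces that contain it. A face containing $\alpha\cup\beta_0$ has either this core or one that comes earlier. By induction, each turn therefore deletes exactly the faces with the current core. These have a unique maximal element, obtained by adding to $\alpha\cup\beta_0$ all blocks not opened by $\alpha$. So each deletion is a $K$-collapse, and in the end no face remains.\qed

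\subsection{Proof of Lemma~\ref{lemma:patterns}}\label{sec:proof-patterns}

Let $\Gamma$ be the nerve of the sets $P_v$. Its faces have at most $b-c$ neurons in each block, so $B\setminus\pi$ is a facet of $\Gamma$ for every feasible $\pi$. By Wegner's theorem, $\Gamma$ is $d$-collapsible. Fix a collapsing sequence, and let $\sigma_\pi$ be the face at which we collapse when $B\setminus\pi$ is deleted. Then $|\sigma_\pi|\leq d$ and $\sigma_\pi\cap\pi=\emptyset$. At that moment $\sigma_\pi$ lies in only one facet. Hence
\begin{equation}\label{eq:triangular}
\sigma_\pi\cap\pi'\neq\emptyset\quad\text{for every feasible $\pi'$ such that $B\setminus\pi'$ is deleted later.}
\end{equation}

Label the neurons of each block by $1,\ldots,b$. For each block $B_y$, introduce a group of $c$ real variables $a_{y,1},\ldots,a_{y,c}$, and put
$$Q_y(u)=u^c+a_{y,1}u^{c-1}+\cdots+a_{y,c}.$$
To a pattern $\pi'$ associate the point $a(\pi')\in\RR^{cm}$ at which $Q_y(u)=\prod_{w\in\pi'\cap B_y}(u-w)$ for all $y$. To a feasible $\pi$ associate the polynomial
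$$\varphi_\pi=\prod_y\;\prod_{u\in\sigma_\pi\cap B_y}Q_y(u)$$
in the variables $a_{y,i}$. Then $\varphi_\pi(a(\pi'))\neq0$ if and only if $\sigma_\pi\cap\pi'=\emptyset$. By \eqref{eq:triangular}, the matrix of these values over feasible patterns is triangular with nonzero diagonal. The $\varphi_\pi$ are thus linearly independent.

For fixed $u$, the factor $Q_y(u)$ is affine in the variables of group $y$. So $\varphi_\pi$ has degree at most $b-c$ in each group, and total degree at most $d$. It remains to count the monomials with these two properties.

There are $\binom bc$ monomials of degree at most $b-c$ in $c$ variables, so exactly $|\Pi|$ monomials have the first property. Choose one of them uniformly at random. Its degrees in the $m$ groups are independent and lie in $[0,b-c]$. Within a group, the $c$ exponents and the slack form a uniformly random $(c+1)$-tuple of nonnegative integers with sum $b-c$. By symmetry, the expected degree in the group is $c(b-c)/(c+1)=\mu$. By Hoeffding's inequality, the total degree is at most $(\mu-\eta)m$ with probability at most $e^{-2\eta^2m/b^2}$.\qed

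\subsection{Proof of Proposition~\ref{prop:blocks}}\label{sec:proof-blocks}

Here $m=r^3$ and $N=q^7$, and implicit constants may depend on $b$, $c$ and $\eta$. Let $d=\lfloor(\mu-\eta)m\rfloor$ and $\kappa=2\eta^2/b^2$. Suppose that $\rep(\Delta_\omega)\leq d$ for every table.

Call a family $g=(g_{\tau,\sigma,v})$ of affine functions on $\RR^d$ {\it admissible} if it satisfies condition (a) of Lemma~\ref{lemma:functions}. The number of functions in such a family is
$$M=mq^3\binom{b}{b-c+1}(b-c+1)=O(r^3q^3).$$
For admissible $g$, for $f\in\P$ and for $v\in B_y$, define
$$P^f_v=\{p\in\RR^d\mid g_{\tau(f,y),\sigma,v}(p)>0\text{ for all $(b-c+1)$-sets $\sigma\subseteq B_y$ containing $v$}\}.$$
By (a), no $b-c+1$ of these convex sets from one block have a common point. Let $\Pi_f(g)$ be the set of feasible patterns of the arrangement $(P^f_v)_{v\in B}$. Lemma~\ref{lemma:patterns} gives
$$|\Pi_f(g)|\leq e^{-\kappa m}|\Pi|.$$

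Given a table $\omega$, Lemma~\ref{lemma:functions} provides an admissible $g$ and points $p_f$. By (b), we have $p_f\in P^f_v$ for all $v\in B\setminus\omega(f)$. Thus $\omega(f)\in\Pi_f(g)$ for every $f$. Let $Z$ be the number of distinct tuples $(\Pi_f(g))_{f\in\P}$ as $g$ ranges over the admissible families. Counting tables, we find $|\Pi|^N\leq Z\,(e^{-\kappa m}|\Pi|)^N$. Since $q^4\geq r^7$, this gives
\begin{equation}\label{eq:Z}
\ln Z\geq\kappa r^3q^7\geq\kappa r^{10}q^3.
\end{equation}

We now bound $Z$ from above. Form the $(M+1)\times(d+1)$ matrix whose rows are the coefficient vectors of the functions in $g$ and, last, of the constant function $1$. By Gordan's theorem of the alternative, a subfamily of $g$ is simultaneously positive at some point if and only if its rows, together with the last row, have no nontrivial nonnegative linear dependence. If such a dependence exists, then one exists on a minimal linearly dependent set of rows. The vanishing of minors determines which sets of rows are minimally dependent. By Cramer's rule, the signs of minors determine the signs of the coefficients in each such dependence, up to a global sign. Therefore the signs of all minors of the matrix determine the tuple $(\Pi_f(g))_f$.

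The minors are polynomials of degree at most $d+1$ in $\ell=M(d+1)$ variables. Their number $s$ satisfies $\ell\leq s\leq(M+d+2)^{d+1}$. The sign pattern bound gives
$$\ln Z\leq\ell\,\ln\big(8e(d+1)s\big)=O(Md^2\log r)=O(r^9q^3\log r).$$
For large $r$ this contradicts \eqref{eq:Z}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

Let $H=L+1$ and $k=\lfloor n/(50H)\rfloor$. Minimal non-faces of $\Delta$ have at most $H$ elements. For each neuron $i$, define the open convex set
$$U_i=\Big\{p\in\RR^n\;\Big|\;p_i>\frac1{|\sigma|}\sum_{j\in\sigma}p_j\text{ for every minimal non-face $\sigma$ containing $i$}\Big\}.$$
Numbers cannot all exceed their own average, so $U_\sigma=\emptyset$ for every non-face $\sigma$. We will find a subspace $W$ of codimension $k$ that meets $U_F$ for every facet $F$. The sets $U_i\cap W$ then have nerve $\Delta$. This suffices, because $50H\leq75L$ and hence $k\geq n/(100L)$ for large $n$.

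Let $g_1,\ldots,g_n$ be independent standard Gaussian vectors in $\RR^k$, and let
$$W=\Big\{p\in\RR^n\;\Big|\;\sum_ip_ig_i=0\Big\}.$$
Write $\bar F=[n]\setminus F$. We claim that, with positive probability, all of the following hold.
\begin{enumerate}
\item[(1)] The set $\{\sum_i\xi_ig_i\mid\|\xi\|_\infty\leq1\}$ contains the ball of radius $n/4$ about the origin.
\item[(2)] For each facet with $|\bar F|\geq4k$, the vectors $g_j$, $j\in\bar F$, generate $\RR^k$ as a cone.
\item[(3)] For each facet with $|\bar F|<4k$, we have $\|\sum_{j\in\bar F}g_j\|_2\leq4k$.
\end{enumerate}

The support function of the set in (1) is $\theta\mapsto\sum_i|\langle g_i,\theta\rangle|$. Consider the nonnegative random variable
$$D=\sup_{\|\theta\|_2\leq1}\Big(n\sqrt{2/\pi}\,\|\theta\|_2-\sum_i|\langle g_i,\theta\rangle|\Big).$$
By symmetrization and the contraction principle \cite[Chapters 4 and 6]{LT}, with independent random signs $\varepsilon_i$,
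$$\mathbb{E}D\leq2\,\mathbb{E}\sup_{\|\theta\|_2\leq1}\sum_i\varepsilon_i|\langle g_i,\theta\rangle|\leq2\,\mathbb{E}\Big\|\sum_i\varepsilon_ig_i\Big\|_2\leq2\sqrt{nk}\leq n/5.$$
So $D\leq n/2$ with probability at least $3/5$. In that case (1) holds, as $\sqrt{2/\pi}-1/2>1/4$.

By Wendel's theorem \cite{Wendel}, $4k$ independent Gaussian vectors in $\RR^k$ lie in a closed half-space through the origin with probability $2^{-(4k-1)}\sum_{i<k}\binom{4k-1}{i}$. This is at most $e^{-k/2}$ by Hoeffding's inequality, and it bounds the probability that (2) fails for a given facet. In (3), the sum is $|\bar F|^{1/2}$ times a standard Gaussian vector in $\RR^k$, whose norm exceeds $2\sqrt k$ with probability at most $e^{-k/2}$. By Lemma~\ref{lemma:facets} there are only polynomially many facets. The claim follows for large $n$ by a union bound.

Fix vectors satisfying (1)--(3). By (1), they span $\RR^k$, so $W$ has codimension $k$. Let $F$ be a facet, and note that every minimal non-face meets $\bar F$.
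\begin{itemize}
\item[Case 1:] $|\bar F|\geq4k$. By (2), $-\sum_{j\in\bar F}g_j$ is a nonnegative combination of the $g_j$ with $j\in\bar F$. Hence some $p\in W$ is zero on $F$ and strictly negative on $\bar F$. Its average over any minimal non-face is negative, so $p\in U_F$.
\item[Case 2:] $|\bar F|<4k$. By (1) and (3), we can write $\sum_{j\in\bar F}g_j=\sum_i\xi_ig_i$ with $\|\xi\|_\infty\leq16k/n<1/(2H)$. Then $p=\xi-\mathbf{1}_{\bar F}$ lies in $W$. For $i\in F$ and a minimal non-face $\sigma$ containing $i$,
$$p_i-\frac1{|\sigma|}\sum_{j\in\sigma}p_j\geq\frac1H-2\|\xi\|_\infty>0,$$
so again $p\in U_F$.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:quadratic}}\label{sec:proof-quadratic}

\subsubsection*{The upper bound}

We need the following theorem of Chazelle and Welzl \cite{CW}, in the sharp form that follows from Haussler's packing lemma \cite{Haussler}. It is used in \cite{AMY} to bound sign rank, and we use it in the same way.
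\medskip

\noindent{\bf Low-crossing orders.} {\it Let $L\geq2$. If the $r$ rows of a $0/1$ matrix have VC dimension at most $L$, then they can be ordered so that every column changes value $O_L(r^{1-1/L})$ times.}
\medskip

\noindent Here VC dimension at most $L$ means that there are no $L+1$ columns on which the rows show all $2^{L+1}$ possible values. We also use an elementary fact. If a subset of $\{1,\ldots,s\}$ is a union of at most $j$ intervals, then some real polynomial of degree at most $2j$ is positive on it and negative on the rest of $\{1,\ldots,s\}$. One simply places roots at the appropriate half-integers.

Neurons that never fire receive empty fields, and we discard them. All remaining minimal non-faces are pairs, which we call {\it conflicts}. Observe:
\begin{quote}
$(*)$ There are no $L+1$ disjoint conflicts $\{u_i,v_i\}$ such that all other pairs among their $2L+2$ neurons are faces.
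\end{quote}
Indeed, these neurons would induce a sphere of dimension $L$.

We will assign a point $p_F$ to each facet so that, for each conflict $\{u,v\}$, a hyperplane strictly separates $\{p_F\mid u\in F\}$ from $\{p_F\mid v\in F\}$. The sets $\conv\{p_F\mid i\in F\}$ then have nerve $\Delta$. Each $p_F$ will be a list of polynomials, given by their coefficients. Each separating functional will evaluate one polynomial of the list at one integer.

Let $r=\lceil n^{2L/(2L+1)}\rceil$. Greedily remove disjoint faces $I_1,\ldots,I_k$ of size $r$, until the remaining set $S$ of neurons contains no face of that size. Then $k\leq n/r$, and no conflict lies inside a single $I_a$.
\medskip

\noindent{\it Conflicts that meet $S$.} Identify $S$ with $\{1,\ldots,|S|\}$. Since $|F\cap S|<r$, we can include in $p_F$ a polynomial of degree at most $2r$ that is positive on $F\cap S$ and negative on $S\setminus F$. For a conflict $\{u,v\}$ with $u\in S$, its value at $u$ is positive if $u\in F$, and negative if $v\in F$.
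\medskip

\noindent{\it Conflicts between $I_a$ and $I_{a'}$, for $a<a'$.} For $v\in I_{a'}$ and a facet $F$, put
$$N(v)=\{u\in I_a\mid\{u,v\}\in\Delta\},\qquad K_F=I_a\cap\bigcap_{v\in F\cap I_{a'}}N(v).$$
Since $I_a$ and $I_{a'}$ are faces, $(*)$ rules out neurons $v_1,\ldots,v_{L+1}\in I_{a'}$ and $u_1,\ldots,u_{L+1}\in I_a$ such that $u_i\in N(v_j)$ exactly when $i\neq j$. This has two consequences. First, the matrix with rows $u\in I_a$, columns $v\in I_{a'}$ and entries $\mathbf{1}[u\in N(v)]$ has VC dimension at most $L$. We can thus identify $I_a$ with $\{1,\ldots,r\}$ so that every $N(v)$ is a union of $O_L(r^{1-1/L})$ intervals. Second, after redundant terms are removed from the intersection defining $K_F$, at most $L$ of the sets $N(v)$ remain. So $K_F$ is also a union of $O_L(r^{1-1/L})$ intervals.

Include in $p_F$ a polynomial of degree $O_L(r^{1-1/L})$ that is positive on $K_F$ and negative on $I_a\setminus K_F$. Let $\{u,v\}$ be a conflict with $u\in I_a$ and $v\in I_{a'}$. If $u\in F$ then $u\in K_F$, and if $v\in F$ then $u\notin K_F$. Evaluation at $u$ therefore gives the required separation.
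\medskip

\noindent The total number of coordinates is at most
$$2r+1+(n/r)^2\cdot O_L(r^{1-1/L})=O_L\big(n^{2L/(2L+1)}\big).$$

\subsubsection*{The lower bound}

For each prime $q$ there is a generalized quadrangle with $N=(q+1)(q^2+1)$ points and $N$ lines \cite{PayneThas}. Every line has $q+1$ points, two lines share at most one point, and pairwise collinear points lie on a common line. Replace each point $j$ by two neurons $u_j$ and $v_j$. For each line $\ell$, form a facet $F_\ell$ by choosing one of $u_j,v_j$ for each $j\in\ell$. Let $\Delta$ be the complex with these facets.

Consider two or more neurons that pairwise form faces. They come from distinct, pairwise collinear points, and these lie on a single line $\ell$. No other line contains two of the points, so the neurons all belong to $F_\ell$. Hence $h(\Delta)\leq1$. Two facets share at most one neuron. Step 1 of Section~\ref{sec:proof-collapse}, with $T=2$, therefore reduces $\Delta$ to isolated vertices, and $\Delta$ is $2$-collapsible.

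Suppose that all choices give $\rep(\Delta)\leq d$. In a realization, choose $p_\ell\in U_{F_\ell}$. Since $\{u_j,v_j\}$ is a non-face, Lemma~\ref{lemma:separate} gives an affine function $g_j$ that is positive at $p_\ell$ if $u_j\in F_\ell$, and negative at $p_\ell$ if $v_j\in F_\ell$. These $N(q+1)$ signs are arbitrary, so Lemma~\ref{lemma:count} gives $d+1>(q+1)/18$. There are $2N=O(q^3)$ neurons. Choosing $q$ as large as $n$ permits, and adding isolated vertices, completes the proof.\qed

\end{document}
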